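# The Perfect Phylogeny Problem Given Only the Legal Minimal Separators: A Subexponential Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gusfield showed that the existence of a multi-state perfect phylogeny, with or without missing data, can be decided by an integer program with one binary variable for each *legal* minimal separator of the partition intersection graph. Gysel later solved the problem in time polynomial in the number of *all* minimal separators, legal or not. In this paper we ask how hard the problem is when the input comes with a list of just the $L$ legal ones.

We show that it can then be solved in time $6.14^{\sqrt L}$ times a polynomial, for any number of states and any pattern of missing data. The exponential factor can be replaced by $2^{\Delta}$ if each legal minimal separator crosses at most $\Delta$ others, and by $2^{O(X^{1/3})}$ if there are $X$ crossing pairs. These bounds come from a theorem on potential maximal cliques that holds for any graph and any list of its minimal separators. Then we show that the problem remains NP-hard with the list supplied, even for binary characters with missing data. Under the Exponential Time Hypothesis, all three exponents are optimal up to constant factors.

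**Keywords:** computational biology, perfect phylogeny, missing data, minimal separators, potential maximal cliques, subexponential algorithms.

## 1 Introduction and Background

An instance of the **Perfect Phylogeny Problem** is a matrix $M$ with $n$ rows (*taxa*) and $m$ columns (*characters*). Each cell holds one of $k$ *states* or is missing. We seek a tree labeled by complete vectors, with a leaf for each taxon that agrees with the known cells of that taxon, such that each state of each character occupies a connected part of the tree. The problem is NP-complete [2,16]. On complete data it is polynomial for fixed $k$ [1,11], but with missing data it is NP-complete already for $k=2$ [16]. Its parameterized complexity in the number of characters was determined in [6].

The *partition intersection graph* $G(M)$ has a node for each character-state pair that occurs in $M$, and two nodes are adjacent when some taxon has both. A set of nodes is *legal* if it contains at most one state of each character. A triangulation (chordal supergraph) of $G(M)$ is legal if all its cliques are legal. By Buneman's theorem, which also holds with missing data, $M$ has a perfect phylogeny exactly when $G(M)$ has a legal triangulation, and the tree can be built from the triangulation in polynomial time [5,8].

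Gusfield [8] restated this condition in terms of minimal separators. His Theorem MSPN says that a perfect phylogeny exists if and only if some family of pairwise non-crossing legal minimal separators separates every two states of the same character. This gives an integer linear program (ILP) with a variable for each legal minimal separator, a packing inequality for each crossing pair, and a covering inequality for each pair of states of a character. The illegal separators play no part in it. Gusfield found that separator ILPs were solved almost instantly on simulated data, and suggested that a direct method might be preferable when the separators are few. This leads to the following problem.

**The Listed-Separator (LS) Problem:** Given $M$ together with the list $\mathcal L$ of all legal minimal separators of $G(M)$, construct a perfect phylogeny for $M$ or determine that there is none.

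The closest earlier result is due to Gysel [9]. Using the theory of potential maximal cliques of Bouchitté and Todinca [3,4], he solved the Perfect Phylogeny Problem in time polynomial in the size of $M$ and the number of all minimal separators of $G(M)$. That number can be far larger than $L=|\mathcal L|$. Since the illegal separators can be dropped from the characterization, it is natural to expect that they can be dropped from the running time too. Some special cases point that way. No search is needed when no two legal minimal separators cross [8], or when the data is complete and $k=3$ [13]. For the general case we know of no bound in terms of $L$ better than the $2^{O(L)}$ obtained by searching over the ILP variables. Tamaki [17] uses a related search, over a prescribed list of minimal separators, to compute treewidth in practice.

In this paper we determine the complexity of the LS problem. Let $X$ be the number of crossing pairs in $\mathcal L$, and let $\Delta$ be the largest number of members of $\mathcal L$ that cross any one member. In Section 2 we solve the LS problem deterministically in time

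$$\min\left\{e^{\pi\sqrt{L/3}},\ 2^{\Delta},\ 2^{O(X^{1/3})}\right\}\cdot \mathrm{poly}(n,m,L).$$

Here $e^{\pi/\sqrt3}<6.14$. The constant arises because the search tree is bounded by a count of integer partitions into distinct parts. General programs of the same packing-and-covering form encode Satisfiability already when $\Delta=1$, so these bounds reflect structure that is special to separators.

In Section 3 we show that the LS problem is NP-hard for binary characters with missing data, and also for complete data with unbounded $k$. So unless P = NP, Gysel's theorem does not hold with "legal minimal separators" in place of "minimal separators". Assuming the Exponential Time Hypothesis (ETH), none of the exponents above can be improved to $o(\sqrt L)$, $o(\Delta)$ or $o(X^{1/3})$.

As in the ILP approach, finding the list $\mathcal L$ is a separate task, and its cost is not included in our bounds.

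## 2 Solving the LS Problem for Arbitrary $k$

Throughout this section $G$ is a connected graph with node set $V$, and $v=|V|$. Connectivity is no restriction, since the components of $G(M)$ can be triangulated separately. We begin with some definitions and known facts.

For a set $C$ of nodes, $N(C)$ is the set of nodes outside $C$ that have a neighbor in $C$. A component $C$ of $G-S$ is *full* if $N(C)=S$. The set $S$ is a *minimal separator* if $G-S$ has at least two full components.

**Definition.** A set $S$ *splits* a set $A$ if $A$ meets at least two components of $G-S$. Two minimal separators *cross* if one splits the other. In that case each splits the other [14].

**Definition.** The *crossing graph* of a list $\mathcal L$ of minimal separators has the members of $\mathcal L$ as its vertices and the crossing pairs as its edges. We write $L$ for its number of vertices, $X$ for its number of edges, $\Delta$ for its maximum degree, and $\lambda\le L$ for the number of vertices in its largest component.

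**Definition.** A *potential maximal clique* (PMC) of $G$ is a maximal clique of some minimal triangulation of $G$. The *borders* of a set $\Omega$ are the sets $N(C)$, where $C$ is a component of $G-\Omega$. A PMC is *supported* by $\mathcal L$ if all its borders are in $\mathcal L$.

**PMC Theorem [3].** *A set $\Omega$ is a PMC if and only if no border equals $\Omega$ and every two non-adjacent nodes of $\Omega$ lie in a common border. In that case each border $K=N(C)$ is a minimal separator, and $\Omega\setminus K$ lies in a single full component of $G-K$, different from $C$.*

A *tree decomposition* of $G$ is a tree whose vertices are sets of nodes, called *bags*, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. Turning each bag into a clique gives a triangulation. Conversely, the maximal cliques of a triangulation are the bags of a tree decomposition. We use the dynamic program of Bouchitté and Todinca in the following form.

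**Assembly Theorem [3,7,18].** *Given $G$ and any set $\Pi$ of its PMCs, in time $|\Pi|\cdot v^{O(1)}$ one can either find a tree decomposition with all bags in $\Pi$, or correctly conclude that no minimal triangulation has all its maximal cliques in $\Pi$.*

Every border of a legal PMC is a legal minimal separator. So the LS problem reduces to listing the PMCs supported by $\mathcal L$. The listing method of [4] does not do this from $\mathcal L$ alone, because it uses auxiliary separators that need not be legal. We will instead describe a PMC by one separator that splits it, together with the borders which that separator crosses.

### 2.1 Recovering a PMC from a Separator That Splits It

**Lemma 1.** *Let $\Omega$ be a PMC and $S$ a minimal separator.*

*(a) If $S$ does not split $\Omega$, then $S\subseteq C\cup N(C)$ for some component $C$ of $G-\Omega$.*

*(b) If $S$ splits $\Omega$, then every node of $\Omega\setminus S$ lies in a border that crosses $S$.*

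*(c) If $S$ splits $\Omega$ and meets a component $C$ of $G-\Omega$, then $N(C)$ crosses $S$.*

*(d) $S$ splits $\Omega$ if and only if $S$ crosses a border of $\Omega$. No border splits $\Omega$.*

*Proof.* (a) At most one component of $G-S$ meets $\Omega$, so some full component $E$ of $G-S$ avoids $\Omega$. Then $E$ lies in a component $C$ of $G-\Omega$, and $S=N(E)\subseteq C\cup N(C)$.

(b) Given $x\in\Omega\setminus S$, choose $y\in\Omega\setminus S$ in another component of $G-S$. These nodes are not adjacent, so they lie in a common border, and $S$ splits that border.

(c) Let $K=N(C)$, and suppose that $K$ does not split $S$. Since $C$ is a component of $G-K$ that meets $S$, we have $S\subseteq C\cup K$. Let $D$ be the full component of $G-K$ that contains $\Omega\setminus K$. Then $D$ avoids $S$, and every node of $\Omega$ is in $D$ or has a neighbor in $D$. Hence $\Omega\setminus S$ lies in one component of $G-S$, a contradiction.

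(d) Borders are subsets of $\Omega$, so a separator that splits a border splits $\Omega$. The converse follows from (b). The last claim follows from the PMC Theorem. □

**Definition.** A *key* for a PMC $\Omega$ is a pair $(S,Y)$, where $S$ is a minimal separator and $Y$ is a family of minimal separators, such that

1. $S$ splits $\Omega$;
2. every member of $Y$ crosses $S$ and does not split $\Omega$;
3. every border of $\Omega$ that crosses $S$ is in $Y$.

The family $Y$ may contain separators that are not borders. This freedom is what will let us find a key by two-way branching.

For a set $A$ of nodes and a family $Y$ of separators, let

$$W(A,Y)=\{z\in V:\ \text{no member of } Y \text{ splits } A\cup\{z\}\}.$$

**Lemma 2.** *Let $\Omega\neq V$ be a PMC supported by $\mathcal L$. There are $K\in\mathcal L$ and $x\in V$ such that, with $A=K\cup\{x\}$, the following hold.*

*(a) If no member of $\mathcal L$ splits $\Omega$, then $\Omega=W(A,\mathcal L)$.*

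*(b) If $(S,Y)$ is a key for $\Omega$, then $\Omega=W(A,Y)\cap\big(S\cup\bigcup_{T\in Y}T\big)$.*

*Proof.* Choose an inclusion-maximal border $K$ and a node $x\in\Omega\setminus K$. Then $A$ is a subset of $\Omega$ that lies in no border.

Consider any family $Y$ in which no member splits $\Omega$. We claim:

(∗) $W(A,Y)$ contains $\Omega$, and avoids each component $C$ of $G-\Omega$ with $N(C)\in Y$.

If $z\in\Omega$, then $A\cup\{z\}\subseteq\Omega$, so no member of $Y$ splits it. If $z\in C$, then $N(C)$ separates $z$ from the nonempty set $A\setminus N(C)$. This proves (∗), and taking $Y=\mathcal L$ proves (a).

For (b), the right-hand side contains $\Omega$ by (∗) and Lemma 1(b). Conversely, let $z\notin\Omega$ belong to $S$ or to some $T\in Y$, and let $C$ be the component of $G-\Omega$ containing $z$. We show that $C$ meets $S$. This is clear if $z\in S$. If $z\in T$, then Lemma 1(a) gives $T\subseteq C\cup N(C)$. If $C$ avoided $S$, then $T\setminus S$ would lie in one component of $G-S$, which is impossible because $T$ crosses $S$.

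By Lemma 1(c), $N(C)$ therefore crosses $S$, and so belongs to $Y$. By (∗), $z\notin W(A,Y)$. □

### 2.2 Finding the Keys

The following procedure takes a *pivot* $S\in\mathcal L$, a family $Y$ of separators already accepted, and a family $R\subseteq\mathcal L\setminus\{S\}$ of separators not yet examined.

**Search$(S,Y,R)$**

1. Let $b$ be the number of members of $R$ that cross $S$. If $b=0$, output $(S,Y)$ and return.
2. Choose any $T\in R$ that crosses $S$. Let $R_T$ be the set of members of $R$ that cross $T$, and let $d=|R_T|$.
3. Call Search$(S,\ Y\cup\{T\},\ R\setminus(R_T\cup\{T\}))$.
4. If $d\ge b-1$, call Search$(S,\ Y,\ R\setminus\{T\})$. Otherwise call Search$(T,\ \emptyset,\ R\setminus\{T\})$.

Step 3 handles the PMCs that $T$ does not split, and Step 4 handles those that it does. In the second case $S$ and $T$ are both valid pivots, and we keep the one with fewer crossings left.

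The *search from $S$* is the call Search$(S,\emptyset,R)$, where $R$ consists of the other members of the component of $S$ in the crossing graph.

**Lemma 3.** *If $\Omega$ is a PMC supported by $\mathcal L$, and $S\in\mathcal L$ splits $\Omega$, then the search from $S$ outputs a key for $\Omega$.*

*Proof.* Say that a call Search$(S,Y,R)$ is *on track* if

- (i) $S$ splits $\Omega$;
- (ii) every member of $Y$ crosses $S$ and does not split $\Omega$;
- (iii) every border that crosses $S$ is in $Y\cup R$;
- (iv) every border that crosses a member of $R$ is in $R$.

The first call is on track, because all borders are in $\mathcal L$ and, by Lemma 1(d), $S$ is not a border. A call that is on track and has $b=0$ outputs a key. Since $R$ shrinks in every recursive call, it remains to show that a call that is on track and has $b>0$ makes another call that is on track.

Suppose that $T$ does not split $\Omega$. By Lemma 1(d), $R_T$ contains no border, so the call in Step 3 satisfies (i)–(iii). A border that crosses a member of the new family $R\setminus(R_T\cup\{T\})$ lies in $R$, by (iv). It is not in $R_T$, and it is not $T$, because $T$ crosses no member of the new family. So (iv) holds as well.

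Now suppose that $T$ splits $\Omega$. Then $T$ is not a border, so deleting it from $R$ preserves (i)–(iv). Moreover, by (iv), every border that crosses $T$ lies in $R\setminus\{T\}$. So the conditions also hold with pivot $T$ and $Y=\emptyset$. Either call in Step 4 is therefore on track. □

Let $q(r,b)$ be the number of subsets of $\{1,\dots,b\}$ whose sum is at most $r$. It is nondecreasing in both arguments.

**Lemma 4.** *A call in which $|R|=r$, and $b$ members of $R$ cross the pivot, produces at most $q(r,b)$ outputs. Also,*

$$q(r,b)\le\min\left\{2^b,\ e^{\pi\sqrt{r/3}}\right\}.$$

*Proof.* We use induction on $r$. If $b=0$ there is one output, and $q(r,0)=1$. Otherwise let $h=\min(d,b-1)$.

In the call of Step 3, at most $r-h-1$ separators remain, and at most $b-1$ of them cross the pivot. In the call of Step 4, fewer than $r$ remain, and exactly $h$ cross the pivot. So it is enough to show that

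$$q(r-h-1,\,b-1)+q(r,h)\le q(r,b).$$

The second term counts those sets counted by $q(r,b)$ that have no element larger than $h$. Now let $J$ be a set counted by the first term. If $J\subseteq\{1,\dots,h\}$, insert the element $h+1$. Otherwise increase the largest element of $J$ by one. In both cases we obtain a subset of $\{1,\dots,b\}$ with sum at most $r$. Its largest element is $h+1$ in the first case and at least $h+2$ in the second. So this map is injective, and its image avoids the sets counted by the second term. The inequality follows.

The bound $q(r,b)\le 2^b$ is immediate. The other bound is the usual generating-function estimate for partitions into distinct parts. For every $\theta>0$,

$$q(r,b)\le e^{\theta r}\prod_{j\ge1}(1+e^{-\theta j})\le\exp\Big(\theta r+\int_0^\infty\ln(1+e^{-\theta u})\,du\Big)=\exp\Big(\theta r+\frac{\pi^2}{12\theta}\Big).$$

For $r\ge1$ take $\theta=\pi/\sqrt{12r}$. For $r=0$ we have $q(0,b)=1$. □

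Charging the cost of a choice to the neighbors that it deletes is familiar from the method of Kleitman and Winston for counting independent sets [12]. Here the additional saving comes from Lemma 2, which requires us to resolve only one neighborhood and lets us change that neighborhood during the search.

### 2.3 The Resulting Bounds

**Theorem 1 (Listing).** *Let $\mathcal L$ be any list of minimal separators of a connected graph $G$. At most $1+Lv+L^2v\,q(\lambda,\Delta)$ PMCs are supported by $\mathcal L$. They can be listed in time*

$$\min\left\{e^{\pi\sqrt{\lambda/3}},\ 2^\Delta\right\}\cdot\mathrm{poly}(v,L),$$

*and also in time $2^{O(X^{1/3})}\cdot\mathrm{poly}(v,L)$.*

*Proof.* Run the search from every $S\in\mathcal L$. By Lemma 4 there are at most $L\,q(\lambda,\Delta)$ outputs. Every leaf of the recursion produces an output and the depth is at most $L$, so the work per output is polynomial.

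For each output, and each of the $Lv$ choices of $K$ and $x$, form the set in Lemma 2(b). Also form the $Lv$ sets in Lemma 2(a), and the set $V$. By Lemmas 2 and 3, every supported PMC is among these candidates. The PMC Theorem lets us test each candidate in polynomial time. This proves the count and the first time bound.

For the second time bound we may assume $X\ge1$. Call a member of $\mathcal L$ *light* if it crosses at most $X^{1/3}$ others. The search from a light separator has at most $2^{X^{1/3}}$ outputs, and these searches yield every supported PMC that some light separator splits.

Let $\mathcal L'$ consist of the members of $\mathcal L$ that cross no light separator. By Lemma 1(d), every remaining supported PMC is supported by $\mathcal L'$. If two members of $\mathcal L'$ cross, then neither is light. At most $2X^{2/3}$ separators are not light, so every component of the crossing graph of $\mathcal L'$ has at most $2X^{2/3}$ vertices. Applying the first time bound to $\mathcal L'$ completes the proof. □

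**Theorem 2 (LS Upper Bound).** *For any number of states, and with or without missing data, the LS problem can be solved in time*

$$\min\left\{e^{\pi\sqrt{\lambda/3}},\ 2^\Delta,\ 2^{O(X^{1/3})}\right\}\cdot\mathrm{poly}(n,m,L).$$

*Proof.* Apply Theorem 1 to each component of $G(M)$, and let $\Pi$ consist of the legal sets in the output. Then $\Pi$ contains every legal PMC of that component. Now apply the Assembly Theorem.

If $G(M)$ has a legal triangulation, then any minimal triangulation contained in it is legal, and its maximal cliques are legal PMCs. So a tree decomposition is found for each component. Conversely, tree decompositions with legal bags give a legal triangulation, and hence a perfect phylogeny. □

A border of a legal PMC has at most $m-1$ nodes. So Theorem 2 remains true if the list contains only the legal minimal separators with at most $m-1$ nodes. These are the ones that Theorem 5 of [8] generates for complete data.

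Corollary MSP3 of [8] concerns the case $\Delta=0$. Theorem 2 extends polynomial solvability well beyond that case.

**Corollary 1.** *The LS problem is solvable in polynomial time on instances of size $I$ that satisfy $\Delta=O(\log I)$, or $\lambda=O(\log^2 I)$, or $X=O(\log^3 I)$.*

## 3 The Hardness of the LS Problem

We now encode a 3-SAT formula in a partition intersection graph with only quadratically many legal minimal separators. Each separator will involve at most three variables, while a single PMC will hold an entire truth assignment.

### 3.1 The Construction

Let $F$ be a formula with $s\ge7$ variables and $t$ clauses, where each clause has three literals on distinct variables. We define a graph $G_F$. Each node $a$ is labeled by a literal and has a *mate* $a^*$, which is labeled by the complementary literal.

- For each unordered pair $\{x,y\}$ of distinct variables, create a *long ring*. This is a cycle on twelve new nodes, labeled in order by $x,y,\bar x,\bar y$, repeated three times. Nodes at distance six on this ring are mates.
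- For each clause $\ell_1\vee\ell_2\vee\ell_3$, create a *short ring*. This is a cycle on six new nodes, labeled in order by $\ell_1,\ell_2,\ell_3,\ell_1,\ell_2,\ell_3$. Give each of these nodes a new mate that lies on no ring.
- Join every two nodes that have complementary labels and are not mates. These edges are called *variable edges*.

Ring edges join nodes of different variables, and mates are never adjacent. Each variable has at least $3(s-1)\ge18$ pairs of mates.

Let $M_F$ have one binary character for each pair of mates, whose two states correspond to the two mates. In the usual way, let $M_F$ have one taxon for each edge of $G_F$. That taxon has the two states given by the ends of the edge, and its other cells are missing. Then $G(M_F)=G_F$, and a set of nodes is legal exactly when it contains no pair of mates.

### 3.2 Finding the Legal Minimal Separators

**Definition.** A set $S$ of nodes *fixes* the variable $x$ if it contains all nodes labeled $x$ or all nodes labeled $\bar x$. A set of nodes is *local* if it is a single node or a connected subset of one ring.

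If $C$ is local, then the labels in $C\cup N(C)$ involve at most three variables. A component of $G_F-S$ that contains no variable edge is local, because the rings are disjoint.

**Lemma 5.** *Let $S$ be legal. Then all variable edges of $G_F-S$ lie in one component. Every variable that is not fixed by $S$ has such an edge.*

*Proof.* A fixed variable has no variable edge in $G_F-S$. Let $x$ be a variable that is not fixed. Divide its nodes outside $S$ by label into sets $A$ and $B$, with $1\le|A|\le|B|$. At least one node of each pair of mates survives, so $|B|\ge9$. Hence every two nodes of $A$ have a common neighbor in $B$.

If $|A|\ge2$, then every node of $B$ has a neighbor in $A$, so the set $Z_x=A\cup B$ is connected. If $A=\{a\}$, let $Z_x=(A\cup B)\setminus\{a^*\}$, which induces a star with center $a$. In both cases $Z_x$ is connected, contains a variable edge, and contains all variable edges of $x$ in $G_F-S$. Also, $Z_x$ contains at least one node from every pair of mates of $x$.

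Now let $x$ and $y$ be two variables that are not fixed. Let $U$ be the set of nodes of their long ring that lie outside $Z_x\cup Z_y$. It contains no pair of mates, so $|U|\le6$. If $U$ met all twelve ring edges, it would consist of six alternate nodes of the ring, and so would contain two nodes at distance six. These would be mates. Hence some ring edge avoids $U$, and that edge joins $Z_x$ to $Z_y$. □

**Lemma 6.** *The legal minimal separators of $G_F$ can be listed in polynomial time. For this list, $L=O(s^2+t)$ and $\Delta=O(s+t)$.*

*Proof.* A legal minimal separator has two full components. By Lemma 5 one of them contains no variable edge, so the separator is $N(C)$ for a local set $C$. There are $O(s^2+t)$ local sets, and we can test the neighborhood of each.

Suppose that two legal minimal separators $S$ and $T$ involve no common variable. Then every node of $T$ lies on a variable edge of $G_F-S$, so $S$ does not split $T$, by Lemma 5. Each legal minimal separator involves at most three variables, and each variable is involved in $N(C)$ for only $O(s+t)$ local sets $C$. This gives the bound on $\Delta$. □

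### 3.3 Perfect Phylogenies and Truth Assignments

For a truth assignment $\phi$, let $\Omega_\phi$ be the set of nodes whose labels are true. This set is legal, and it fixes every variable.

**Lemma 7.** *$M_F$ has a perfect phylogeny if and only if $F$ is satisfiable.*

*Proof.* Suppose that $\phi$ satisfies $F$. The graph $G_F-\Omega_\phi$ has no variable edges. The false nodes of a long ring form three components, each a single edge. A short ring has two opposite true nodes, so its false nodes form components of at most two nodes. Thus every component $C$ of $G_F-\Omega_\phi$ is a single node or a single ring edge.

Form a tree decomposition with central bag $\Omega_\phi$ and a leaf bag $C\cup N(C)$ for each component $C$. Since $N(C)\subseteq\Omega_\phi$, a leaf bag could be illegal only by containing some $a\in C$ together with $a^*$. But $a^*$ is not adjacent to $a$, which settles the case $C=\{a\}$. If $C=\{a,b\}$, then $b$ and $a^*$ have different variables, so only a ring edge could join them. No such edge exists, because $a^*$ either lies on no ring or is at distance five from $b$ on a long ring. So all bags are legal, and $M_F$ has a perfect phylogeny.

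Conversely, suppose that $M_F$ has a perfect phylogeny. Then $G_F$ has a legal minimal triangulation, and hence a tree decomposition whose bags are legal PMCs. Mark one node of each variable. By the balanced-bag property of tree decompositions [15], there is a bag $\Omega$ such that no component of $G_F-\Omega$ contains more than half of the marked nodes.

We claim that $\Omega$ fixes every variable. If not, then by Lemma 5 some component $C$ of $G_F-\Omega$ contains a variable edge. Let $K=N(C)$, and let $D\ne C$ be the full component of $G_F-K$ that contains $\Omega\setminus K$. Lemma 5, applied to $K$, shows that $D$ has no variable edge and is therefore local. Since $\Omega\subseteq D\cup N(D)$, the bag $\Omega$ involves at most three variables. The marked nodes of the other variables all lie on variable edges of $G_F-\Omega$, and so lie in one component. There are at least $s-3>s/2$ of them, a contradiction.

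Because $\Omega$ is legal and fixes every variable, $\Omega=\Omega_\phi$ for some assignment $\phi$. Suppose that $\phi$ falsifies a clause, and let $C$ be the short ring of that clause. Then $C$ is a component of $G_F-\Omega$. The bags that meet $C$ form a subtree. Let $B$ be the bag of that subtree nearest to $\Omega$. Every node of $N(C)$ lies both in $\Omega$ and in a bag that meets $C$, so $N(C)\subseteq B$.

Choose $a\in B\cap C$. The node opposite $a$ on the short ring has the same label as $a$, so it is adjacent to $a^*$. Hence $a^*\in N(C)\subseteq B$, and $B$ is illegal. This contradiction shows that $\phi$ satisfies $F$. □

**Theorem 3 (LS Lower Bound).** *The LS problem is NP-hard for binary characters with missing data, and for complete data with unbounded $k$. Assuming ETH, in neither case can it be solved in time $f\cdot\mathrm{poly}(n,m,L)$ with $f=2^{o(\sqrt\lambda)}$, $f=2^{o(\Delta)}$ or $f=2^{o(X^{1/3})}$. For binary characters with missing data, $f=2^{o(\sqrt L)}$ is excluded as well.*

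*Proof.* Under ETH, 3-SAT cannot be solved in time $2^{o(s+t)}$ [10]. Standard padding ensures that $s\ge7$ and that each clause has three distinct variables, while increasing $s+t$ by at most a constant factor. By Lemmas 6 and 7, we can construct in polynomial time an equivalent binary instance of the LS problem with

$$\lambda\le L=O((s+t)^2),\qquad \Delta=O(s+t),\qquad X\le L\Delta=O((s+t)^3).$$

This proves all the claims about binary characters.

For complete data, fill each missing cell of $M_F$ with a state used nowhere else in its column. The new partition intersection graph $G'$ is obtained from $G_F$ by adding, for each edge $ab$, a clique $Q_{ab}$ of new nodes joined to $a$ and $b$. A legal triangulation of $G'$ restricts to one of $G_F$. A legal tree decomposition of $G_F$ extends to $G'$ by attaching the leaf bags $Q_{ab}\cup\{a,b\}$. So the answer is unchanged.

The neighbors of a new node form a clique, so no minimal separator contains a new node. Now let $S$ be a set of old nodes. The components of $G'-S$ are of two kinds. First, there are the components of $G_F-S$, enlarged by new nodes and with their neighborhoods unchanged. Second, there are the cliques $Q_{ab}$ with $a,b\in S$, which have neighborhood $\{a,b\}$.

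It follows that the old minimal separators and their crossings are unchanged, and that every additional minimal separator is an edge $\{a,b\}$. Such a separator is a clique, so it crosses nothing. Hence the list can still be computed in polynomial time, and its crossing graph gains only isolated vertices. The bounds on $\lambda$, $\Delta$ and $X$ continue to hold. □

The same graphs show, without any complexity assumption, that the exponents in Theorem 1 have the right order.

**Corollary 2.** *For every $s\ge7$ there is a binary matrix with missing data whose partition intersection graph has $O(s^2)$ nodes and at least $2^s$ legal PMCs, while its legal minimal separators satisfy $L=O(s^2)$, $\Delta=O(s)$ and $X=O(s^3)$.*

*Proof.* Take $F$ with no clauses. By Lemma 6 it suffices to show that every $\Omega_\phi$ is a PMC. Each border involves at most two variables, so none equals $\Omega_\phi$.

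Given $a,b\in\Omega_\phi$, choose a long ring whose two variables include those of $a$ and $b$. Its three false edges are components of $G_F-\Omega_\phi$. The node $a$ has a neighbor in each of them, except possibly one that contains $a^*$, and the same holds for $b$. So one of the three is adjacent to both $a$ and $b$. The PMC Theorem now applies. □

The number of PMCs is polynomial in the number of nodes and the number of all minimal separators [4]. So the graphs of Corollary 2 have $2^{\Omega(s)}$ illegal minimal separators, although they have only $O(s^2)$ legal ones.

We also note that Corollary MSP1 of [8], which detected nearly all the negative instances that it was applied to there, never rejects $M_F$. For every node $a$, the set $N(\{a\})$ is legal and separates $a$ from $a^*$. So every pair of mates is separated by a legal minimal separator, whether or not $F$ is satisfiable.

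Two questions remain open. The first is the best constant $c$ for which every list of $L$ minimal separators supports at most $c^{\sqrt L}\cdot\mathrm{poly}(v,L)$ PMCs. Our results place it above $1$ and below $6.14$. The second concerns complete data, where the Perfect Phylogeny Problem can be solved in time $2^{O(k)}\cdot\mathrm{poly}(n,m)$ [11]. We do not know whether, given the list, time $2^{o(k)}\cdot\mathrm{poly}(n,m,L)$ is possible.
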